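# SHARP VARIANCE BOUNDS FOR TIME-HOMOGENEOUS IMPORTANCE SAMPLING OF MARKOV RANDOM WALKS

Claude

*Autonomous unpublished manuscript*

Chan and Lai [*Ann. Appl. Probab.* **17** (2007) 440–473] showed that exponential twisting of a Markov random walk estimates $P\{S_n\ge nb\}$ with relative second moment $O(\sqrt n)$, provided that the regeneration cycles have exponential moments of orders $4$ and $-2$. We determine what can be achieved without this proviso. Consider a real-valued walk whose twisted chain regenerates geometrically fast and satisfies some moment, nondegeneracy and initial conditions. The smallest relative second moment over all time-homogeneous Markov kernels has exact order $\sqrt n\,M(n)$, where $M(n)$ is given by a convex minimization over approximate eigenfunctions. On countable state spaces, mixtures of kernels do no better. Every exponent in $[1/2,3/2)$ occurs, even among bivariate Gaussian autoregressions. For cycle moments of orders $\alpha$ and $-\beta$, we find the worst-case exponents for both tail and ruin probabilities. The rates of Chan and Lai persist when $2/\alpha+1/\beta\le1$, and otherwise they can fail for every mixture of time-homogeneous kernels.

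**1. Introduction.** An importance sampling estimate of a small probability $p=P(A)$ averages independent copies of $L\mathbf 1_A$ drawn under a measure $Q$, where $L=dP/dQ$. The number of copies needed for a given relative accuracy is governed by

$$V(Q)=E_Q(L^2\mathbf 1_A)/p^2. \tag{1.1}$$

We set $V(Q)=\infty$ if $P$ is not absolutely continuous with respect to $Q$ on $A$. Glasserman and Wang [11] showed that the exponential twist suggested by large deviation theory can make $V(Q)$ enormous. Chan and Lai [6] overcame this by mixing twists, and they bounded $V(Q)$ up to constant factors. This paper examines how far their results for Markov random walks can be improved.

Let $(X_k,S_k)$ be a Markov additive process on $\mathcal X\times\mathbf R$, with $\mathcal X$ a standard Borel space. It has kernel $P(x,dy\times ds)$, initial value $(x_0,0)$ and increments $\xi_k=S_k-S_{k-1}$. Fix $\theta>0$, and suppose that $\psi=\psi(\theta)$ and $r:\mathcal X\to(0,\infty)$ satisfy

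$$\int e^{\theta s}r(y)P(x,dy\times ds)=e^{\psi}r(x). \tag{1.2}$$

The twisted kernel is $P_\theta(x,dy\times ds)=e^{\theta s-\psi}P(x,dy\times ds)r(y)/r(x)$. Let $b$ be its stationary drift. We consider the tail probability

$$p_n=P\{S_n\ge nb\} \tag{1.3}$$

and, when $\psi=0<b$, the ruin probability

$$p_c=P\{T_c<n_1\},\qquad T_c=\inf\{k\ge1:S_k\ge c\},\qquad 2c/b\le n_1\le\infty. \tag{1.4}$$

Write $V_n(Q)$ and $V_c(Q)$ for (1.1), with $L$ evaluated at times $n$ and $T_c$, respectively. Let $\mathcal H$ be the class of samplers that use a single kernel $Q(x,dy\times ds)$ at every step. The kernel is arbitrary and may depend on $n$ or $c$. Let $\mathcal M$ be the class of mixtures of such samplers, with $L$ computed for the whole mixture. The mixtures of twists in [6] belong to $\mathcal M$.

Siegmund [16] proved the optimality of $P_\theta$ among twists for ruin probabilities of i.i.d. sums. For (1.3) and uniformly recurrent chains, Bucklew, Ney and Sadowsky [4] showed that $P_\theta$ is the unique kernel with the optimal exponential rate. Collamore [7] obtained logarithmically efficient samplers for ruin probabilities on general state spaces, and Guyader and Touchette [12] gave general criteria for logarithmic efficiency. These results do not distinguish between powers of $n$.

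Chan and Lai ([6], Theorem 6 and Corollary 1) proved that $V_n(P_\theta)=O(\sqrt n)$ and $V_c(P_\theta)=O(1)$. To control the factor $1/r$ in the likelihood ratio, they assumed exponential moments of the regeneration cycles at $4\theta$ and $-2\theta$. Their lower bound of order $\sqrt n$ ([6], Theorem 2) is for i.i.d. increments. Samplers that use the current time and partial sum can beat that bound, as Blanchet, Leder and Glynn [2] showed. Such samplers lie outside the classes studied here.

In Section 2 we prove, under conditions (C1)–(C4) on the twisted chain, that

$$\inf_{Q\in\mathcal H}V_n(Q)\asymp\sqrt n\,M(n),$$

with $M(n)$ defined in (2.1). The same holds for $\mathcal M$ when $\mathcal X$ is countable. In particular, the order $\sqrt n$ is attainable in $\mathcal H$ if and only if $1/r$ is integrable with respect to the left eigenmeasure. The upper bound comes from twisting by a function that satisfies (1.2) only as an approximate inequality. Small perturbations that keep the eigenfunction away from zero go back to Collamore [7], and inequalities replace equations in the methods of Dupuis and Wang [8] and Blanchet and Glynn [1]. The main new point is a matching lower bound over all kernels.

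Section 3 replaces the orders $4$ and $-2$ by $\alpha>1$ and $-\beta<0$. Under the regeneration assumptions of [6] and (C1)–(C3), the worst-case exponents of $V_n$ and $V_c$ are $1/2+\kappa$ and $\kappa$, where

$$\kappa=\kappa(\alpha,\beta)=\frac{(2/\alpha+1/\beta-1)^+}{1+1/\beta}. \tag{1.5}$$

The pair $(4,2)$ lies exactly on the boundary of the region where $\kappa=0$. Outside that region we construct walks for which every mixture of twists has exponentially large $V_c$, although the target set is a half-line. Section 4 computes the exact order for a Gaussian autoregression. Two technical lemmas are proved in the Appendix.

**2. The minimal order of the second moment for tail probabilities.** Let $\widetilde P$ denote the law of the process under $P_\theta$, started at $x_0$. Let $\Pi$ be the transition operator of $X_k$ under $P_\theta$, and put

$$w=1/r,\qquad Z_k=S_k-kb.$$

The letters $C$ and $\varepsilon$ denote positive constants that may change from line to line. They do not depend on $n$, $c$ or the sampler.

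2.1. *Assumptions and main theorem.* We use the following conditions.

(C1) Under $P_\theta$, the chain $X_k$ is aperiodic and Harris recurrent, with stationary distribution $\pi$. For some probability measure $\widetilde\nu$ and some $s$ that is not $\pi$-a.e. zero, either $P_\theta(x,A\times B)\ge s(x,B)\widetilde\nu(A)$ or $P_\theta(x,A\times B)\ge s(x)\widetilde\nu(A\times B)$. The time between successive regenerations of the associated split chain has a finite exponential moment.

(C2) $\widetilde E_\pi e^{\varepsilon|\xi_1|}+\widetilde Ee^{\varepsilon|\xi_1|}<\infty$, $\widetilde E_\pi\xi_1=b$ and $\sigma^2:=\lim_n n^{-1}\widetilde E_\pi Z_n^2>0$.

(C3) $\Pi(x_0,\cdot)\le C\pi$.

(C4) $\pi(w^{1+\eta})<\infty$ for some $\eta>0$.

The two minorizations are those of Ney and Nummelin [14]. Condition (C3) is automatic if $\pi\{x_0\}>0$. The measure $\ell(dx)=w(x)\pi(dx)$ is the left eigenmeasure, so (C4) asks slightly more than its finiteness. We write $\pi(f;D)=\int_Df\,d\pi$, and all norms are taken with respect to $\pi$.

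For real $n\ge1$, define

$$\mathcal A_n=\{h>0:\ \pi(h)=1,\ \Pi h\le(1+1/n)h\ \ \pi\text{-a.e.}\},\qquad M(n)=\inf_{h\in\mathcal A_n}\pi(w^2/h). \tag{2.1}$$

The Cauchy–Schwarz inequality gives $M(n)\ge\pi(w)^2$. Each $h\in\mathcal A_n$ yields a kernel

$$Q_h(x,dy\times ds)=P_\theta(x,dy\times ds)\,h(y)/\Pi h(x), \tag{2.2}$$

defined at $x_0$ and at $\pi$-almost every $x$. It is the twist of $P$ by $rh$ in place of $r$.

To motivate (2.1), note that given the rare event, $X_n$ has a law roughly proportional to $\ell$, while most earlier states have law close to $\pi$. A homogeneous kernel that favors a state at time $n$ must also favor it at earlier times. It can therefore afford a correction of only $O(1/n)$ per step.

THEOREM 1. *Assume* (C1)–(C4). *Then, as $n\to\infty$,*

$$\inf_{Q\in\mathcal H}V_n(Q)\asymp\sqrt n\,M(n), \tag{2.3}$$

*and kernels of the form* (2.2) *attain this order. If $\mathcal X$ is countable, then* (2.3) *also holds with $\mathcal M$ in place of $\mathcal H$. If $\pi(w^{2+\eta})<\infty$ for some $\eta>0$, then $V_n(P_\theta)=O(\sqrt n)$.*

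2.2. *Local bounds and a dual function.* Precise saddlepoint approximations for Markov random walks are given in [5]. We need only bounds, but they must be uniform over likelihood ratios and over functions of $X_n$. Let $\mathcal F_a=\sigma(X_k,S_k:k\le a)$. Let $\Gamma=\Gamma_n$ be the event that every subinterval of $(0,n)$ of length $n/10$ contains a regeneration time. The following lemma is proved in the Appendix.

LEMMA 1. *Assume* (C1)–(C3) *and fix $\eta>0$. There is a constant $K$ for which the following hold for large $n$, uniformly over integers $a\in[n/3,2n/3]$, intervals $I$ of length $1$ and functions $G\ge0$.*

(i) *If $W\ge0$ is $\mathcal F_a$-measurable, then*
$$\widetilde E[WG(X_n);Z_n\in I,\Gamma]\le Cn^{-1/2}\,\widetilde E(W)\,\pi(G).$$

(ii) *If $W\ge0$ is a function of $X_a$ and $(X_k,\xi_k)_{a<k\le n}$, then*
$$\widetilde E[W;Z_n\in I,\Gamma]\le Cn^{-1/2}\widetilde E_\pi W.$$

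(iii) *If $\|G\|_{1+\eta}\le n^2$, then $\widetilde E[G(X_n);\Gamma^c]=o(n^{-1})$ and*
$$\widetilde E[G(X_n);0\le Z_n\le K,\Gamma]\ge\varepsilon n^{-1/2}\pi(G)-o(n^{-1}).$$

Let $z=n/(n+1)$ and $R=(1-z)\sum_{k\ge0}z^k\Pi^k$. For every probability density $f$ with respect to $\pi$,

$$\pi(Rf)=1,\qquad z\Pi Rf\le Rf,\qquad Rf\ge f/(n+1). \tag{2.4}$$

LEMMA 2. *Assume* (C1) *and* (C4). *For every $n\ge1$ there are $h\in\mathcal A_n$ and $F\ge0$ such that*

$$w\le2(n+1)\pi(w)\,h,\qquad \pi(w^2/h)\le4M(n), \tag{2.5}$$

$$\pi(wF)^2\ge M(n)/3,\qquad F^2\le n+1, \tag{2.6}$$

$$\sum_{0\le k\le n}\pi(F^2\,\Pi^kG)\le e(n+1)\pi(G)\qquad\text{for all }G\ge0. \tag{2.7}$$

PROOF. Let $h_0=Rw/\pi(w)$. By (2.4), $h_0\in\mathcal A_n$ and $w\le(n+1)\pi(w)h_0$, so $M(n)<\infty$. The average of $h_0$ and a near minimizer in (2.1) satisfies (2.5).

For a density $f$, put $h_f=(Rf+h_0)/2\in\mathcal A_n$ and $J(f)=\pi(w^2/h_f)\ge M(n)$. The densities form a complete metric space in $L^1(\pi)$. The functional $J$ is Lipschitz on this space, because $w/h_f$ is bounded uniformly in $f$.

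Ekeland's principle [9] states that a lower semicontinuous function $J$ that is bounded below on a complete metric space has, for each $\delta>0$, a point $f$ with $J(f')\ge J(f)-\delta\,d(f,f')$ for all $f'$. Take $\delta=M(n)/4$ and $f'=f+t(g-f)$, where $g$ is any density. Let $t\downarrow0$ and put $F_0=w/h_f$. Dominated convergence gives

$$\pi(F_0^2Rg)\le\pi(F_0^2Rf)+4\delta\le2J(f)+M(n)\le3J(f).$$

Let $F=F_0/\sqrt{3J(f)}$. Then $\pi(wF)^2=J(f)/3$, and $\pi(F^2Rg)\le1$ for every density $g$. Since $Rg\ge g/(n+1)$, we have $F^2\le n+1$ after a change on a null set. Since $z^k\ge e^{-1}$ for $k\le n$, (2.7) follows as well. □

2.3. *Proof of Theorem* 1. Put $\phi_b=\theta b-\psi$. On $\mathcal F_n$,

$$dP/d\widetilde P=r(x_0)e^{-n\phi_b-\theta Z_n}w(X_n).$$

Apply Lemma 1(i) and (iii) with $G=w$ and $W=1$, and sum over unit intervals. This gives $p_n\asymp n^{-1/2}e^{-n\phi_b}$. Hence, if $\Lambda$ is the density on $\mathcal F_n$ of the absolutely continuous part of $Q$ with respect to $\widetilde P$, then

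$$V_n(Q)\asymp n\,\widetilde E[e^{-2\theta Z_n}w^2(X_n)/\Lambda;\ Z_n\ge0]. \tag{2.8}$$

*The upper bound.* Let $Q=Q_h$, with $h$ as in (2.5). By (C3), $\Pi h(x_0)\le C$. For every $k\ge1$, the likelihood ratio on $\mathcal F_k$ therefore satisfies

$$\frac{d\widetilde P}{dQ_h}=\frac{\Pi h(x_0)}{h(X_k)}\prod_{j=1}^{k-1}\frac{\Pi h(X_j)}{h(X_j)}\le\frac{C(1+1/n)^k}{h(X_k)}. \tag{2.9}$$

Lemma 1(i) and (iii), applied with $G=w^2/h\le Cnw$, now give $V_n(Q_h)\le C\sqrt nM(n)$. The same argument with $h=1$ proves the last assertion of the theorem.

*A test event.* Take $F$ from Lemma 2 and put $G=wF$. Then $\pi(G)\ge\pi(w)/\sqrt3$ and $\|G\|_{1+\eta}\le C\sqrt n$. For a constant $D$, let

$$\Sigma=\sum_{n/3\le k\le n}F^2(X_k),\qquad B=\{0\le Z_n\le K,\ \Sigma\le Dn\}.$$

By (2.7), $\widetilde E_\pi[G(X_n)\Sigma]\le e(n+1)\pi(G)$. Lemma 1(ii), with $a=\lceil n/3\rceil$ and $W=G(X_n)\Sigma/(Dn)$, gives

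$$\widetilde E[G(X_n);0\le Z_n\le K,\ \Sigma>Dn,\ \Gamma]\le CD^{-1}n^{-1/2}\pi(G),$$

where $C$ does not depend on $D$. By Lemma 1(iii), we can fix $D$ so large that

$$\widetilde E[G(X_n);B\cap\Gamma]\ge\varepsilon n^{-1/2}\pi(G). \tag{2.10}$$

For a kernel $Q$ started from a distribution $\mu$, define

$$t_m(\mu)=E_{Q,\mu}\Big[F^2(X_m);\ \sum_{k=0}^mF^2(X_k)\le Dn\Big].$$

Along every path, the integrands sum over $m$ to at most $Dn$. Hence

$$\sum_{m\ge0}t_m(\mu)\le Dn. \tag{2.11}$$

Time homogeneity allows us to apply this bound to the last $m$ steps of the path, whatever the value of $m$.

*The lower bound for $\mathcal H$.* Let $Q\in\mathcal H$ have $V_n(Q)<\infty$. By (2.11), there is an integer $a\in[n/3,2n/3]$ with $t_{n-a}(\pi)\le4D$. Let $q(x,\cdot,\cdot)$ be a jointly measurable density of the absolutely continuous part of $Q(x,\cdot)$ with respect to $P_\theta(x,\cdot)$. Then $\Lambda=\Lambda_1\Lambda_2$, where $\Lambda_1$ and $\Lambda_2$ are the products of $q(X_{k-1},X_k,\xi_k)$ over $k\le a$ and $a<k\le n$, respectively. Moreover,

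$$\widetilde E\Lambda_1\le1,\qquad\widetilde E_\pi\Big[\Lambda_2F^2(X_n);\sum_{k=a}^nF^2(X_k)\le Dn\Big]\le t_{n-a}(\pi)\le4D.$$

Lemma 1(i) and (ii) yield

$$\widetilde E[\Lambda_1G(X_n);B\cap\Gamma]\le Cn^{-1/2}\pi(G),\qquad\widetilde E[\Lambda_2F^2(X_n);B\cap\Gamma]\le Cn^{-1/2}.$$

Since $G^3=(w^2/\Lambda)(\Lambda_1G)(\Lambda_2F^2)$, Hölder's inequality and (2.10) give

$$\varepsilon n^{-3/2}\pi(G)^3\le Cn^{-1}\pi(G)\,\widetilde E[w^2(X_n)/\Lambda;B].$$

By (2.8) and (2.6), $V_n(Q)\ge\varepsilon\sqrt n\,\pi(G)^2\ge\varepsilon\sqrt nM(n)$.

*The lower bound for $\mathcal M$.* Let $\mathcal X$ be countable, and fix a state $o$ with $\pi\{o\}>0$. For some $m$, the law of $S_m$ given $X_0=X_m=o$ is nondegenerate under $P_\theta$. Otherwise, concatenating loops would show that the sum along any loop at $o$ is a fixed multiple $b'$ of its length. Then $S_n-nb'$ would be tight, contrary to Lemma 1. By concatenating loops again, we can choose $m$ and $v$ so that both $\{X_m=o,S_m\le v\}$ and $\{X_m=o,S_m>v+K\}$ have positive probability from $o$.

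Consider the blocks $((j-1)m,jm]$ contained in $(0,n/3]$. Call a block *low* if it begins and ends at $o$ and its sum is at most $v$. Call it *high* if it begins and ends at $o$ and its sum exceeds $v+K$. Let $B_1$ be the event that there are at least $\delta n$ blocks of each kind. Let $B_2$ be the event that $X_a=o$ for at least $\delta n$ times $a\in[n/3,2n/3]$. For a small fixed $\delta>0$, the ergodic theorem gives $\widetilde P(B_1\cap B_2)\to1$.

Put $\Phi=F(X_n)\mathbf 1_{B\cap B_1\cap B_2}$. Combining (2.10) with Lemma 1(i) for $W=1-\mathbf 1_{B_1\cap B_2}$, we obtain

$$E\Phi\ge\varepsilon p_n\pi(G). \tag{2.12}$$

We claim that for every $Q\in\mathcal H$, every $a\ge n/3$ and every interval $I$ of length $K$,

$$Q(B_1,\ X_a=o,\ S_a\in I)\le Cn^{-1/2}. \tag{2.13}$$

We use the antichain method of Erdős [10]. Condition on the endpoints of all blocks, on the set of blocks that are low or high, and on the path outside that set. The $N$ blocks in the set are then i.i.d. Their sums can be generated by drawing a low value and a high value for each block, and selecting between them by i.i.d. Bernoulli($u$) labels. We may assume $0<u<1$, since otherwise $Q(B_1)=0$.

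Given the values, the label vectors for which $S_a\in I$ form an antichain in $\{0,1\}^N$. An antichain with $a_k$ members of weight $k$ satisfies $\sum_ka_k/\binom Nk\le1$; see [13]. The conditional probability of the event in (2.13) is therefore at most

$$\max_{\delta n\le k\le N-\delta n}\binom Nku^k(1-u)^{N-k}\le Cn^{-1/2},$$

by Stirling's formula. This proves (2.13).

On $B_2$ we have $1\le(\delta n)^{-1}\sum_a\mathbf 1_{\{X_a=o\}}$, where $a$ ranges over $[n/3,2n/3]$. The Markov property at time $a$, (2.13) and (2.11) give

$$E_Q\Phi^2\le(\delta n)^{-1}\sum_aCn^{-1/2}\,t_{n-a}(\delta_o)\le Cn^{-1/2},$$

where $\delta_o$ is the point mass at $o$. The function $\Phi$ does not depend on $Q$, so this bound extends to all $Q\in\mathcal M$. Finally, by the Cauchy–Schwarz inequality and (2.12),

$$V_n(Q)\ge\frac{(E\Phi)^2}{p_n^2E_Q\Phi^2}\ge\varepsilon\sqrt nM(n).\qquad\square$$

REMARK. Suppose the kernel may depend on the step $k$, but not on $S_k$. Then the minimal order under (C1)–(C4) is exactly $\sqrt n$. For the lower bound, use the Hölder argument with $F=1$ and $B=\{0\le Z_n\le K\}$, which does not need (2.11). For the upper bound, use (2.2) with $h=\Pi^{n-k}w$ at step $k$, so that $\Lambda=w(X_n)/\Pi^nw(x_0)\ge\varepsilon w(X_n)$. Thus $M(n)$ is, up to constants, the cost of time homogeneity.

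2.4. *Evaluation of $M(n)$.* Integrating out the increment in (C1) gives $\Pi\ge s\otimes\widetilde\nu$, where $s$ and $\widetilde\nu$ now denote the marginals on $\mathcal X$. Let $\rho=\pi(s)$ and $\Pi_0=\Pi-s\otimes\widetilde\nu$. Then $\pi=\rho\sum_{j\ge0}\widetilde\nu\Pi_0^j$; see [15]. Put $\pi_t=\rho\sum_{j=0}^t\widetilde\nu\Pi_0^j$. By (C1), the measure $\pi-\pi_t$ has mass at most $Ce^{-\varepsilon t}$.

LEMMA 3. *Assume* (C1) *and* (C4). *For every $y>0$, every integer $t\ge0$ and every bounded $F\ge0$ with $\pi(F)>0$,*

$$\frac{\pi_t(wF)^2}{\rho^{-1}\pi(F^2)+(t+1)n^{-1}\sup F^2}\le M(n)\le2\pi(w^2;w\le y)+2(n+1)\pi(w;w>y)^2. \tag{2.14}$$

PROOF. For the upper bound, take $h=(1+Rf)/2$ with $f$ proportional to $w\mathbf 1_{\{w>y\}}$, and use (2.4). If $\pi\{w>y\}=0$, take $h=1$.

For the lower bound, let $h\in\mathcal A_n$. Then $f=(n+1)(h-z\Pi h)$ is a density, and

$$h=f/(n+1)+z\widetilde\nu(h)s+z\Pi_0h.$$

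Let $U=\sum_{k\ge0}\Pi_0^k$. We have $Us\le1$, $\widetilde\nu(h)\le1/\rho$ and $\pi(z^k\Pi_0^kh)\le z^k$. Iteration therefore gives $h\le1/\rho+Uf/(n+1)$ a.e. Also, $\rho\widetilde\nu\Pi_0^jUf\le\pi(f)=1$ for each $j$, so $\pi_t(Uf)\le t+1$. Thus $\pi_t(hF^2)$ is at most the denominator in (2.14). The result follows from $\pi_t(wF)^2\le\pi(w^2/h)\,\pi_t(hF^2)$. □

Taking $y=n^{1/(1+\gamma)}$ in (2.14) shows that, for $0<\gamma\le1$,

$$\pi(w^{1+\gamma})<\infty\quad\Longrightarrow\quad M(n)=O(n^{(1-\gamma)/(1+\gamma)}). \tag{2.15}$$

COROLLARY 1. *Assume* (C1)–(C4).

(i) *$\inf_{Q\in\mathcal H}V_n(Q)=O(\sqrt n)$ if and only if $\int r^{-1}d\ell<\infty$.*

(ii) *If $\pi\{w>y\}=y^{-1-\gamma+o(1)}$ as $y\to\infty$, where $0<\gamma<1$, then*
$$\inf_{Q\in\mathcal H}V_n(Q)=n^{1/2+(1-\gamma)/(1+\gamma)+o(1)}.$$

PROOF. We have $M(n)\le\pi(w^2)=\int r^{-1}d\ell$. Conversely, take $F=w\wedge y$ in (2.14), and let $n$, $t$ and $y$ tend to infinity in that order. This gives $\liminf M(n)\ge\rho\pi(w^2)$ and proves (i).

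The upper bound in (ii) follows from (2.15) with any exponent smaller than $\gamma$. For the lower bound, fix a small $\delta>0$, and take $y=n^{1/(1+\gamma)+\delta}$ and $F=\mathbf 1_{\{w>y\}}$. Then $\pi(F^2)\le1/n$ for large $n$, and $\pi(wF)\ge y^{-\gamma+o(1)}$. If $t$ is a large multiple of $\log n$, then (C4) and Hölder's inequality give $(\pi-\pi_t)(w)\le1/n$. Hence $M(n)\ge n^{1-o(1)}y^{-2\gamma}$, and we let $\delta\downarrow0$. □

**3. Regeneration moments, ruin probabilities and the sharp exponents.** We now adopt the regeneration assumptions of [6], Section 3.

(N) Under $P$, the chain is irreducible and aperiodic and has a nontrivial minorization $P(x,A\times B)\ge s_0(x,B)\nu(A)$. With $\tau$ denoting the first regeneration time, $\Omega=\{(t,\zeta):E_\nu e^{tS_\tau-\tau\zeta}<\infty\}$ is an open neighborhood of $0$. Moreover, $E_{x_0}e^{tS_\tau-\tau\zeta}<\infty$ on $\Omega$.

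Let $\Theta$ be the projection of $\Omega$ on the first coordinate. Ney and Nummelin [14] showed that $E_\nu e^{tS_\tau-\tau\psi(t)}=1$ defines a convex analytic function $\psi(t)$ on $\Theta$, with eigenfunctions $r(x;t)=E_xe^{tS_\tau-\tau\psi(t)}$. We take $\theta\in\Theta$ and $r=r(\cdot;\theta)$, so that $b=\psi'(\theta)$. With $Y_k=\theta S_k-k\psi$, the eigenmeasure $\ell$ is proportional to $E_\nu\sum_{k=0}^{\tau-1}e^{Y_k}\mathbf 1_{\{X_k\in\cdot\}}$.

The twisted chain inherits the minorization, with $\widetilde\nu(dy)=r(y)\nu(dy)$. A twisted cycle started at $x$ has density $e^{Y_\tau}/r(x)$ with respect to an untwisted one. Hence the twisted law of $(\tau,S_\tau)$, from either $x_0$ or $\widetilde\nu$, has a finite moment generating function near the origin. In particular, (N) implies (C1) after a null set is deleted.

3.1. *Upper bounds.* For $\alpha>1$ and $\beta>0$, consider the condition

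$$\mathrm H(\alpha,\beta):\qquad E_\nu\sum_{k=0}^{\tau-1}e^{\alpha Y_k}<\infty\quad\text{and}\quad E_\nu e^{-\beta Y_\tau}<\infty.$$

The hypotheses of Corollary 1 and Theorem 6 of [6] imply $\mathrm H(4,2)$. The following lemma is proved in the Appendix.

LEMMA 4. *Assume* (N), (C1)–(C4) *and $\psi=0<b$. Then $p_c\asymp e^{-\theta c}$ and $\inf_{Q\in\mathcal H}V_c(Q)=O(M(c))$. If $\pi(w^{2+\eta})<\infty$ for some $\eta>0$, then $V_c(P_\theta)=O(1)$.*

THEOREM 2. *Assume* (N), (C1)–(C3) *and $\mathrm H(\alpha,\beta)$, and define $\kappa$ by* (1.5). *Then $\inf_{Q\in\mathcal H}V_n(Q)=O(n^{1/2+\kappa})$. If also $\psi=0<b$, then $\inf_{Q\in\mathcal H}V_c(Q)=O(c^\kappa)$. When $2/\alpha+1/\beta\le1$, the twist $P_\theta$ itself satisfies these bounds.*

PROOF. Let $\gamma=(1-1/\alpha)/(1/\alpha+1/\beta)$, so that $(1+\gamma)/\alpha+\gamma/\beta=1$. On $\{\tau>k\}$, $r(X_k)$ is the conditional expectation of $e^{Y_\tau-Y_k}$ given the past. Jensen's inequality, used as in [6], and then Hölder's inequality give

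$$\begin{aligned}E_\nu\sum_{k<\tau}e^{Y_k}r(X_k)^{-\gamma}&\le E_\nu\sum_{k<\tau}e^{(1+\gamma)Y_k-\gamma Y_\tau}\\&\le\Big(E_\nu\sum_{k<\tau}e^{\alpha Y_k}\Big)^{(1+\gamma)/\alpha}\big(E_\nu\,\tau e^{-\beta Y_\tau}\big)^{\gamma/\beta}.\end{aligned}$$

The last factor is finite because $\Omega$ is open. Thus $\pi(w^{1+\gamma})=\ell(r^{-\gamma})<\infty$, and (C4) holds.

If $2/\alpha+1/\beta>1$, then $\gamma<1$ and $(1-\gamma)/(1+\gamma)=\kappa$. The result follows from (2.15), Theorem 1 and Lemma 4. Otherwise $\gamma\ge1$. Since $\Omega$ is open, we may increase $\beta$ slightly to make $\gamma>1$. The last assertions of Theorem 1 and Lemma 4 then apply. □

3.2. *Lower bounds.* The next theorem shows that the exponents in Theorem 2 cannot be lowered, even by mixing.

THEOREM 3. *Let $\alpha>1$ and $\beta>0$ satisfy $2/\alpha+1/\beta>1$. There is a Markov random walk on a countable state space, with $\theta=1$ and $\psi=0<b$, that satisfies* (N), (C1)–(C4) *and $\mathrm H(\alpha',\beta')$ for all $1<\alpha'<\alpha$ and $0<\beta'<\beta$, and has the following properties.*

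(i) *$\inf_{Q\in\mathcal M}V_n(Q)\asymp n^{1/2+\kappa}$ and $\inf_{Q\in\mathcal M}V_c(Q)\asymp c^\kappa$.*

(ii) *For all large $c$, every mixture $Q$ of the twists $P_t$, $t\in\Theta$, satisfies*
$$V_c(Q)\ge e^{\varepsilon c}\qquad\text{and}\qquad E_Q(L^2\mathbf 1_{\{T_c<n_1\}})\ge p_c^{\alpha}.$$

Direct Monte Carlo has second moment $p_c$. For $\alpha$ close to $1$, mixtures of twists thus gain almost nothing over it on the exponential scale, whereas a single kernel (2.2) has second moment $O(cp_c^2)$. Applying the theorem with slightly larger parameters also shows that $\kappa(\alpha,\beta)$ is the worst-case exponent under $\mathrm H(\alpha,\beta)$. In particular, neither of the numbers $4$ and $2$ in [6] can be reduced while the other is kept fixed.

PROOF. Let $\mathcal X=\{0,1,2,\dots\}$ and $x_0=0$. The transitions are as follows, for $m\ge1$.

| Transition | Increment | Probability |
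|---|---|---|
| $0\to0$ | $\pm1$ | $a_\pm$ |
| $0\to m$ | $m/\alpha$ | $\delta e^{-m}$ |
| $m\to0$ | $-m/\alpha-m/\beta$ | $1$ |

Choose $a_\pm$ so that

$$a_++a_-+\delta\sum_{m\ge1}e^{-m}=1=a_+e+a_-e^{-1}+\delta\sum_{m\ge1}e^{-m-m/\beta}.$$

At $\delta=0$ the solution is $a_+=1/(1+e)$, $a_-=e/(1+e)$. It is therefore positive for a small $\delta>0$, which we fix.

Regeneration occurs at the visits to $0$. We have $\tau\le2$, $\Omega=(-\beta,\infty)\times\mathbf R$ and $\psi(0)=\psi(1)=0$. The two loops at $0$ ensure that $\psi''>0$ and $\sigma^2>0$, and hence $b=\psi'(1)>0$. The eigenfunctions are $r(0;t)=1$ and $r(m;t)=e^{-tm(1/\alpha+1/\beta)-\psi(t)}$. For $\theta=1$, it follows that

$$w(m)=e^{m(1/\alpha+1/\beta)},\qquad\Pi(0,m)=\delta e^{-m(1+1/\beta)},\qquad\pi(m)=\pi(0)\Pi(0,m). \tag{3.1}$$

Conditions (N) and (C1)–(C4) follow. So does $\mathrm H(\alpha',\beta')$, because $\sum_me^{-m+\alpha'm/\alpha}<\infty$ and $-\beta'>-\beta$.

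Choose $m$ with $\pi(m)\asymp1/n$. Apply (2.14) with $F=\mathbf 1_{\{m\}}$, $y=w(m)$ and $t=1$, noting that $\pi_1=\pi$. The sums are geometric, and we obtain $M(n)\asymp\pi(m)w(m)^2\asymp n^\kappa$. Theorem 1 gives the first assertion of (i), and Lemma 4 gives the upper bound in the second.

For the remaining bounds, let $m$ be an integer with $\alpha\le m<\alpha c$, and define

$$\begin{aligned}N&=\inf\{k:X_k=0,\ S_k\ge c-m/\alpha\},\\ B_m&=\{N+1<2c/b,\ X_k<m\text{ for all }k\le N,\ X_{N+1}=m\}.\end{aligned}$$

We include in $B_m$ only paths that are possible under $P$ up to time $N+1$. A complete cycle raises the walk by at most $1$, so $c-m/\alpha\le S_N<c-m/\alpha+1$. On $B_m$ the walk stays below $c$ up to time $N$, and $T_c=N+1$. Changing measure up to time $N$ gives

$$P(B_m)\ge\delta e^{-1-c-m+m/\alpha}\big[\widetilde P\{N+1<2c/b\}-Cce^{-m(1+1/\beta)}\big]. \tag{3.2}$$

If $m/c\to x\in[0,\alpha)$, the law of large numbers gives $N/c\to k_x:=(1-x/\alpha)/b$ in $\widetilde P$-probability. The first term in brackets then tends to $1$.

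Let $m$ be the smallest integer for which the second term is at most $1/2$, so that $e^{m(1+1/\beta)}\asymp c$. Let $Q\in\mathcal H$, and let $u$ be its probability of moving from $0$ to $m$. On $B_m$, at least $c/2$ transitions from $0$ occur before time $N$, and none goes to $m$. The strong Markov property at $N$ gives

$$Q(B_m)\le u(1-u)^{c/2}\le2/c.$$

This bound extends to mixtures. By (3.2) and the Cauchy–Schwarz inequality,

$$V_c(Q)\ge\frac{P(B_m)^2}{p_c^2\,Q(B_m)}\ge\varepsilon c\,e^{-2m(1-1/\alpha)}\asymp c^\kappa,$$

which completes the proof of (i).

For (ii), fix $x\in(0,\alpha)$ and take $m=\lfloor xc\rfloor$. Let $\phi(\mu)=\sup_{t\in\Theta}\{t\mu-\psi(t)\}$. On $B_m$, for every $t\in\Theta$, the likelihood ratio at time $T_c$ satisfies

$$\frac{dP_t}{dP}=e^{t(S_N-m/\beta)-(N+2)\psi(t)}\le\exp\Big\{(N+2)\,\phi\Big(\frac{S_N-m/\beta}{N+2}\Big)\Big\}.$$

The same bound holds for $dQ/dP$ when $Q$ is a mixture of twists. Restrict $B_m$ to paths with $|N/c-k_x|\le\delta_c$, where $\delta_c\to0$ sufficiently slowly. As in (3.2), the restricted event has probability at least $\varepsilon e^{-c-m+m/\alpha}$. Put $\mu_x=b-x/(\beta k_x)$. If $\phi$ is finite and continuous near $\mu_x$, then

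$$\liminf_{c\to\infty}c^{-1}\log\inf_QE_Q(L^2\mathbf 1_{\{T_c<n_1\}})\ge-1-x+x/\alpha-k_x\phi(\mu_x), \tag{3.3}$$

where the infimum is over mixtures of twists.

The function $\phi$ is smooth near $b$, with $\phi(b)=b$ and $\phi'(b)=1$. As $x\downarrow0$, the right-hand side of (3.3) is therefore $-2+x(2/\alpha+1/\beta-1)+O(x^2)$. This exceeds $-2$ for small $x$, which proves the first bound in (ii).

As $x$ increases to $\alpha$, $\mu_x$ decreases from $b$ to $-\infty$. We can therefore choose $x$ with $\mu_x=\psi'(0)$, a point at which $\phi$ is smooth and vanishes. The right-hand side of (3.3) then equals $-1-x(1-1/\alpha)>-\alpha$. This proves the second bound. □

**4. A Gaussian example and the scope of the bounds.** Orders larger than $\sqrt n$ arise in ordinary time series models.

EXAMPLE 1. Let $\epsilon_k=(\epsilon_{k,1},\epsilon_{k,2})$ be i.i.d. standard normal vectors, and consider the stable autoregression

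$$X_0=0,\qquad X_{k,1}=\epsilon_{k,1},\qquad X_{k,2}=\lambda X_{k-1,1}+\epsilon_{k,2}.$$

Let $p_n=P\{\sum_{k=1}^n\|X_k\|^2\le n\}$ and $\vartheta=\lambda^2/(4+\lambda^2)$. We show that

$$\inf_{Q\in\mathcal H}V_n(Q)\asymp\begin{cases}n^{1/2},&|\lambda|<2,\\(n\log n)^{1/2},&|\lambda|=2,\\ n^{2\vartheta-1/2}(\log n)^{-\vartheta},&|\lambda|>2.\end{cases} \tag{4.1}$$

As $\lambda$ varies, the exponent takes every value in $[1/2,3/2)$.

Take $\xi_k=-\|X_k\|^2/2$ and $\theta=1$. Gaussian integration verifies (1.2) with $r(x)=e^{-\lambda^2x_1^2/4}$ and $e^\psi=(4+\lambda^2)^{-1/2}$. Under $P_\theta$, the two coordinates of $X_k$ are independent given the past, with laws $N(0,2/(4+\lambda^2))$ and $N(\lambda X_{k-1,1}/2,1/2)$. Hence $b=-1/2$, and the event has the form (1.3).

Apart from boundary terms, $S_n$ is a sum of the nondegenerate i.i.d. variables $-(X_{k-1,1}^2+X_{k,2}^2)/2$, so (C2) holds. Under $\pi$ the coordinates are independent and centered, and the second has variance at least $1/2$. This gives (C3). The second minorization in (C1) holds with $s(x)=\varepsilon\mathbf 1_{\{|x_1|\le1\}}$. For $\widetilde\nu$, give the first coordinate its twisted law and make the second independent and uniform on $[0,1]$. The times between regenerations are then geometric. Finally, $w=e^{\vartheta\chi^2/2}$ with $\chi$ standard normal under $\pi$, and (C4) holds because $\vartheta<1$.

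If $\vartheta<1/2$, then $\pi(w^2)<\infty$ and $M(n)\asymp1$. Otherwise, define $u$ by $\pi\{|\chi|>u\}=1/n$, so that $u^2\sim2\log n$ and $e^{u^2/2}\asymp n/u$. With $y=e^{\vartheta u^2/2}$, the usual estimates of Gaussian integrals give

$$\pi(w;w>y)\asymp y/n,\qquad\pi(w^2;w\le y)\asymp\begin{cases}u,&\vartheta=1/2,\\y^2/n,&\vartheta>1/2.\end{cases}$$

Apply (2.14) with $F=w\wedge y$ and $t=0$. Since $wF$ depends only on the first coordinate, $\pi_0(wF)=\rho\pi(wF)\ge\rho\pi(F^2)$. Both sides of (2.14) are therefore of order $\pi(w^2;w\le y)+y^2/n$. As $y^2/n\asymp n^{2\vartheta-1}(\log n)^{-\vartheta}$, Theorem 1 yields (4.1).

This example also shows that the statement about $\mathcal M$ in Theorem 1 does not extend to all state spaces. The states $X_0,\dots,X_{n-1}$ are almost surely distinct, so each path is generated by some deterministic homogeneous kernel. The zero-variance sampler is a mixture of these kernels.

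For ruin probabilities we have determined the worst-case exponent, but not the minimal order for each individual chain. We have also not treated the multidimensional nonlinear boundaries of [6].

## APPENDIX

Let $\mathcal R$ be the set of regeneration times of the twisted split chain [14, 15]. Under the first minorization in (C1), $k\in\mathcal R$ means that $X_k$ is drawn from $\widetilde\nu$. Under the second, it means that $(X_{k+1},\xi_{k+1})$ is drawn from $\widetilde\nu$. In both cases, given $k\in\mathcal R$, the past

$$\{(X_j)_{j<k},\ (\xi_j)_{j\le k},\ \mathcal R\cap(-\infty,k]\}$$

is independent of the future $\{(X_j,\xi_j)_{j>k},\ \mathcal R\cap(k,\infty)\}$. The shifted future has a fixed law $\widetilde P_*$.

Under $\widetilde P_\pi$ we use the two-sided stationary process, for which $\widetilde P_\pi\{k\in\mathcal R\}=\rho$. Let $D_l=\{\mathcal R\cap(0,l)=\varnothing\}$. Decomposition at the last regeneration before a fixed time gives

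$$\pi(G)=\rho\sum_{l\ge1}\widetilde E_*[G(X_l);D_l]. \tag{A.1}$$

The same identity holds for functions of the entire path after that regeneration.

PROOF OF LEMMA 1. By (C3), the law of the process from time $1$ onward is at most $C$ times its stationary law. Hence (C1) gives $\widetilde P(\Gamma^c)+\widetilde P_\pi(\Gamma^c)\le Ce^{-\varepsilon n}$. The first assertion of (iii) follows from Hölder's inequality.

We use the following case of Bolthausen's Berry–Esseen theorem [3]. Consider a stationary, aperiodic, Harris recurrent chain with exponentially decaying strong mixing coefficients. If a function of the chain has all moments and positive asymptotic variance, then its standardized partial sums are within $O(m^{-1/2})$ of the normal law in Kolmogorov distance. By (C1), the chain $(X_k,\xi_k)$ is geometrically ergodic [15], so the theorem applies to $Z_m$.

Put $u_m(I)=\widetilde P_*\{m\in\mathcal R,Z_m\in I\}$. For every interval $I$,

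$$u_m(I)\le\rho^{-1}\widetilde P_\pi\{Z_m\in I\}\le C(1+|I|)m^{-1/2}. \tag{A.2}$$

For (i), decompose at the first regeneration $i>a$ and the last regeneration $j<n$. On $\Gamma$ we have $j-i\ge n/10$. Given the past at $i$ and the future at $j$, the event $Z_n\in I$ confines $Z_j-Z_i$ to an interval of length $1$. By (A.2), the expectation in (i) is at most

$$Cn^{-1/2}\sum_i\widetilde E[W;\min(\mathcal R\cap(a,\infty))=i]\ \sum_{l\ge1}\widetilde E_*[G(X_l);D_l].$$

Now (A.1) gives (i). For (ii), decompose instead at the first regeneration $i\ge1$ and the last regeneration $j<a$. Again $j-i\ge n/10$ on $\Gamma$. The variable $W$ depends only on the future at $j$, so (A.2) and the path version of (A.1) give (ii).

To complete (iii), we first show that there is a constant $K_1$ such that

$$u_m([y-K_1,y+K_1])\ge\varepsilon m^{-1/2}\qquad\text{for large }m\text{ and }|y|\le\sqrt m/2. \tag{A.3}$$

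By the Berry–Esseen bound, there is $K_0$ such that $\widetilde P_\pi\{|Z_N-y|\le K_0\}\ge N^{-1/2}$ for large $N$ and $|y|\le\sqrt N$. On $\Gamma_N$, decompose this probability at the first and last regenerations in $(0,N)$. The lengths and $Z$-increments of the two outer pieces are integrated against a measure of total mass $1/\rho$ that does not depend on $N$. The middle piece has length at least $N/2$.

By (A.2), we can choose $J$ so that the cases in which an outer length or absolute increment exceeds $J$ contribute at most $N^{-1/2}/4$. Consequently, for some $m'\in[N-2J,N]$,

$$u_{m'}([y-K_0-2J,\ y+K_0+2J])\ge\rho N^{-1/2}/2.$$

By aperiodicity, there is $l_0$ such that $u_l(\mathbf R)>0$ for all $l\ge l_0$. Take $N=m-l_0$ and use $u_m\ge u_{m'}*u_{m-m'}$. Since $m-m'$ takes only finitely many values, (A.3) follows.

Set $K=2K_1$. With $\widetilde P$-probability at least $1/2$, the first regeneration time $i$ and $|Z_i|$ are below a fixed constant. Let $\Delta$ be the event that the last regeneration $j<n$ satisfies $n-j\le n^{1/4}$ and $|Z_n-Z_j|\le n^{1/3}$. Applying (A.3) between $i$ and $j$, and then (A.1), we get

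$$\widetilde E[G(X_n);0\le Z_n\le K]\ge\varepsilon n^{-1/2}\widetilde E_\pi[G(X_n);\Delta].$$

By (C1) and (C2), $\widetilde P_\pi(\Delta^c)$ decays faster than every power of $n$. Hölder's inequality and the bound on $\widetilde E[G(X_n);\Gamma^c]$ complete the proof. □

PROOF OF LEMMA 4. Write $T=T_c$ and fix $\eta>0$. We show that, uniformly over $g\ge0$ with $\|g\|_{1+\eta}\le c^2$,

$$\widetilde E[e^{T/c}e^{-\theta(S_T-c)}g(X_T)]\le C\pi(g)+o(1). \tag{A.4}$$

Let $f(u,v)=\widetilde E_*e^{u\tau-vS_\tau}$. This function is smooth near the origin, and $\widetilde E_*S_\tau=b\widetilde E_*\tau>0$. Hence there are fixed $v>0$ and $f_0<1$ such that, for all large $c$,

$$f(1/c,\,2/(bc))\le1,\qquad f(1/c,v)\le f_0.$$

By the first inequality, $\exp\{j/c-2S_j/(bc)\}$ is a supermartingale along the regeneration times $j$. Its initial mean is bounded, by (N). Let $I\subset(-\infty,c)$ be an interval of length at most $1$, and let $j_I$ be the first regeneration time with $S_j\in I$. Optional stopping gives $\widetilde E[e^{j_I/c};j_I<\infty]\le C$. After $j_I$, a return to $I$ in $l$ cycles requires an increment of at most $1$ over those cycles. The second inequality therefore gives

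$$\widetilde E\sum_{j\in\mathcal R}e^{j/c}\mathbf 1_{\{S_j\in I\}}\le C\sum_{l\ge0}e^vf_0^l\le C. \tag{A.5}$$

On $\{T>\tau\}$, decompose at the last regeneration $j<T$, at which $S_j<c$. Fix the future at $j$, and sum (A.5) over unit intervals against the overshoot weight $e^{-\theta(S_T-c)}$. The contribution to (A.4) is at most

$$C\sum_{l\ge1}e^{l/c}\,\widetilde E_*[g(X_l);D_l].$$

By (A.1), the terms with $l\le c$ total at most $C\pi(g)$. By Hölder's inequality and (C1), the others total at most $Cc^2\sum_{l>c}e^{l/c-\varepsilon l}=o(1)$.

On $\{T\le\tau\}$, either $\tau>\sqrt c$ or some $\xi_k$ with $k\le\sqrt c$ is at least $\sqrt c$. Conditions (C1)–(C3) thus give $\widetilde P\{T=k\le\tau\}\le Ce^{-\varepsilon(k+\sqrt c)}$. By (C3) and Hölder's inequality, this event contributes $o(1)$. This proves (A.4).

Taking $g=w$ in (A.4) gives $p_c\le Ce^{-\theta c}$. For the reverse bound, let $j$ be the first regeneration time with $S_j\ge c$. Since $\widetilde\nu(w)=1$,

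$$p_c\ge P\{j<2c/b\}=r(x_0)\widetilde E[e^{-\theta S_j};j<2c/b].$$

Under $\widetilde P$, the overshoot $S_j-c$ is tight by the renewal theorem, and $j/c\to1/b$. Hence $p_c\ge\varepsilon e^{-\theta c}$.

Finally, take $h$ from (2.5) with $n=c$. Applying (2.9) at time $T$, and (A.4) with $g=w^2/h$, gives $V_c(Q_h)=O(M(c))$. If $\pi(w^{2+\eta})<\infty$, the same argument with $h=1$ gives $V_c(P_\theta)=O(1)$. □

## REFERENCES

[1] Blanchet, J. and Glynn, P. (2008). Efficient rare-event simulation for the maximum of heavy-tailed random walks. *Ann. Appl. Probab.* **18** 1351–1378.

[2] Blanchet, J. H., Leder, K. and Glynn, P. W. (2009). Efficient simulation of light-tailed sums: An old-folk song sung to a faster new tune. In *Monte Carlo and Quasi-Monte Carlo Methods 2008* 227–248. Springer, Berlin.

[3] Bolthausen, E. (1982). The Berry–Esseen theorem for strongly mixing Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* **60** 283–289.

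[4] Bucklew, J. A., Ney, P. and Sadowsky, J. S. (1990). Monte Carlo simulation and large deviations theory for uniformly recurrent Markov chains. *J. Appl. Probab.* **27** 44–59.

[5] Chan, H. P. and Lai, T. L. (2003). Saddlepoint approximations and nonlinear boundary crossing probabilities of Markov random walks. *Ann. Appl. Probab.* **13** 395–429.

[6] Chan, H. P. and Lai, T. L. (2007). Efficient importance sampling for Monte Carlo evaluation of exceedance probabilities. *Ann. Appl. Probab.* **17** 440–473.

[7] Collamore, J. F. (2002). Importance sampling techniques for the multidimensional ruin problem for general Markov additive sequences of random vectors. *Ann. Appl. Probab.* **12** 382–421.

[8] Dupuis, P. and Wang, H. (2007). Subsolutions of an Isaacs equation and efficient schemes for importance sampling. *Math. Oper. Res.* **32** 723–757.

[9] Ekeland, I. (1974). On the variational principle. *J. Math. Anal. Appl.* **47** 324–353.

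[10] Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* **51** 898–902.

[11] Glasserman, P. and Wang, Y. (1997). Counterexamples in importance sampling for large deviations probabilities. *Ann. Appl. Probab.* **7** 731–746.

[12] Guyader, A. and Touchette, H. (2020). Efficient large deviation estimation based on importance sampling. *J. Stat. Phys.* **181** 551–586.

[13] Lubell, D. (1966). A short proof of Sperner's lemma. *J. Combin. Theory* **1** 299.

[14] Ney, P. and Nummelin, E. (1987). Markov additive processes. I. Eigenvalue properties and limit theorems. *Ann. Probab.* **15** 561–592.

[15] Nummelin, E. (1984). *General Irreducible Markov Chains and Non-Negative Operators.* Cambridge Univ. Press.

[16] Siegmund, D. (1976). Importance sampling in the Monte Carlo study of sequential tests. *Ann. Statist.* **4** 673–684.
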